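# Minimax estimation of an optimal treatment rule when fused trials differ in a missing effect modifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized trials are often fused to learn a treatment rule even though an important effect modifier was recorded in only one of them. The usual remedy assumes that the modifier has the same conditional distribution in every trial. We drop this assumption and determine what the incomplete trials are then worth. In our model the trials compare the same two treatments and share a conditional average treatment effect. The modifier is discrete, its probabilities are bounded away from zero, and each trial multiplies its odds by unknown bounded factors.

Suppose that the modifier is binary, and that the effect and the modifier probabilities are $\beta$-smooth in $d$ covariates whose densities are bounded above and below. If $\beta>d/2$, or if these densities are known, the minimax regret has order $(n+I)^{-\beta/(2\beta+d)}+n^{-1/2}$. Here $n$ is the size of the complete trial and $I$ is an explicit effective size of the others. Under the usual assumption $I=0$. In contrast, three equally large incomplete trials with distinct factors give the rate that would hold had they recorded the modifier, up to the term $n^{-1/2}$. For a modifier with $k$ levels, the least number of incomplete trials that achieves this on a set of factors of positive measure is $3k-O(\log k)$.

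## 1. Introduction

The optimal dynamic treatment rule (ODTR) gives each patient the treatment with the best expected outcome given that patient's characteristics (Murphy, 2003). One trial is seldom large enough to learn it, and trials that could be combined seldom record the same variables. Williams, Rudolph and Díaz (2025) studied a discrete effect modifier that is missing from an entire trial. They showed that the ODTR is determined by the sign of a conditional proxy effect, which they estimated with a doubly robust learner. Their causal model forbids the modifier from influencing trial membership.

This leaves two questions. How much can patients whose modifier was never recorded contribute to a rule that depends on it? And what happens if the trials do differ in that modifier?

We show that the first answer depends on the second. We assume a common conditional average treatment effect (CATE) and a logistic model for trial membership, and we work over Hölder classes. If the trials do not differ in the modifier, no amount of incomplete data improves the minimax rate. If they differ in enough ways, the incomplete trials can bear the whole nonparametric cost. Our results are as follows.

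* For a binary modifier we find the minimax regret, uniformly over sample sizes and over bounded, possibly very small, differences between trials. This needs $\beta>d/2$ or known covariate densities (Theorem 2.4).
* For $k$ levels, $3k-3$ suitably different incomplete trials determine the CATE stably once the enrollment coefficients are given. Outside a null set of coefficients, this number can be lowered by at most $O(\log k)$. Counting parameters would suggest $2k-1$ (Theorem 2.2).
* We give an estimator that accepts arbitrary regression fits and does not need the enrollment coefficients. If the model for the incomplete trials is wrong, its error is still at most three times that of a chosen benchmark, plus $O(n^{-1/2})$ (Theorem 2.3).
* When the coefficients vary smoothly with the covariates, within a set on which recovery is stable, we again find the minimax rate. The complete trial pays only for the complexity of that variation (Theorem 2.5).

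None of these results needs a proxy for the modifier or a separation between the effects at its different levels.

The use of variation between populations to separate latent groups goes back to ecological regression (Goodman, 1953), where the group proportions are observed. Jiang, Ding and Geng (2016) use several trials to identify principal effects. Their stratum proportions are identified under monotonicity, and without it identification is local. Henry, Kitamura and Salanié (2014) show that unrestricted variation in mixture weights generally gives only partial identification. If membership depends on the latent variable alone, the populations can be unmixed linearly (Scott, Blanchard and Handy, 2013). Other approaches rely on proxies (Alabdulmohsin et al., 2023; Xu et al., 2026). In our problem the mixture weights are unknown nonparametric functions and need not be identified. We know of no earlier minimax theory for it.

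### 1.1. Motivating application

Williams, Rudolph and Díaz (2025) fused two trials of medications for opioid use disorder. Housing status was recorded in CTN0051 but not in CTN0030. The first trial recruited from inpatient services, and the second enrolled outpatients dependent on prescription opioids. Unstable housing may well have been more common in one than in the other, even among patients with the same recorded covariates. This is the kind of difference we study. Our contribution is theoretical, and we do not reanalyze these data.

## 2. Estimating the ODTR when trials differ in the missing modifier

### 2.1. Notation

Let $X$ contain the covariates recorded in every trial, and let $V\in\{1,\dots,k\}$, $k\ge2$, be the modifier. The treatment $A$ and outcome $Y$ are binary, with counterfactual outcomes $Y_0,Y_1$. The *complete* trial, $S=0$, supplies $n\ge2$ i.i.d. copies of $(X,V,A,Y)$. Each *incomplete* trial $S=s\in\{1,\dots,K\}$ supplies $m_s\ge1$ i.i.d. copies of $(X,A,Y)$. The samples are independent.

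For vectors, $|\cdot|$ is the maximum norm, and products and quotients are entrywise. We write $e_v$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\Delta$ for the probability simplex, and $\ell_a(z)=\langle a,z\rangle$. Fix $0<\epsilon\le 1/(2k)$ and let
$$\Theta_\epsilon=\{\theta=(\tau,p):\tau\in[-1,1]^k,\ p\in\Delta,\ \min_v p_v\ge\epsilon\}.$$
For a function of $(X,V)$, put $\|f\|=E[\,|f(X,V)|\mid S=0]$. Constants $c,C>0$ do not depend on sample sizes.

### 2.2. The target parameter

In the population of the complete trial, define
$$\tau_v(x)=E[Y_1-Y_0\mid X=x,V=v,S=0],\qquad p_v(x)=P(V=v\mid X=x,S=0).$$
The product $u=p\tau$ is the conditional proxy effect of Williams, Rudolph and Díaz (2025), in the case where the rule may use every covariate.

**Definition 1.** The ODTR is $\mathsf d_{\rm opt}(x,v)=1\{\tau_v(x)>0\}$. The regret of a rule $\mathsf d$ is
$$E[Y_{\mathsf d_{\rm opt}}-Y_{\mathsf d}\mid S=0]=\|\tau\,1\{\mathsf d\ne\mathsf d_{\rm opt}\}\|.$$

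The rule $1\{\hat\tau>0\}$ has regret at most $\|\hat\tau-\tau\|$. We therefore prove upper bounds for estimation error and lower bounds for regret.

### 2.3. Identification

**A1. Consistency and randomization.** $Y=Y_A$, and $A$ is independent of $(V,Y_0,Y_1)$ given $(X,S)$. The probabilities $\pi_s(x)=P(A=1\mid X=x,S=s)$ are known and lie in $[\epsilon,1-\epsilon]$.

**A2. Common CATE.** $E[Y_1-Y_0\mid X=x,V=v,S=s]=\tau_v(x)$ for all $s$.

**A3. Modifier positivity.** $p_v(x)\ge\epsilon$.

**A4. Tilted enrollment.** For some positive $K\times k$ matrix $\gamma$ with rows $\gamma_s$,
$$P(V=v\mid X=x,S=s)=\frac{\gamma_{sv}\,p_v(x)}{\langle\gamma_s,p(x)\rangle}.$$

We call $\gamma$ the *design*. Assumption A4 holds if $P(S=s\mid X,V)$ is proportional to $\alpha_s(X)\gamma_{sV}$, with $\gamma_{0v}=1$ and arbitrary positive functions $\alpha_s$. It is the exponential tilt used in sensitivity analysis (Scharfstein, Rotnitzky and Robins, 1999), also called factorizable joint shift (Tasche, 2022). The structural model of Williams, Rudolph and Díaz (2025) implies A2, and implies A4 with every $\gamma_{sv}=1$. The design is constant unless we write $\gamma(\cdot)$, in which case it may depend on $x$.

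Define the pseudo-outcome
$$\xi=Y\left\{\frac{A}{\pi_S(X)}-\frac{1-A}{1-\pi_S(X)}\right\}.$$
Then $|\xi|\le1/\epsilon$ and $E[\xi\mid X,V,S]=\tau_V(X)$. Incomplete trial $s$ identifies $t_s(x)=E[\xi\mid X=x,S=s]$, and
$$t(x)=T_\gamma(\theta(x)),\qquad\text{where}\quad T_\gamma(\theta)_s=\frac{\langle\gamma_s,u\rangle}{\langle\gamma_s,p\rangle}.\tag{1}$$

The map $T_\gamma$ is never injective. When all levels have the same effect, it carries no information about $p$. One might expect recovery of $\tau$ to become ill-conditioned near such points. The next lemma shows why it need not.

**Lemma 2.1.** *For $\theta,\theta'\in\Theta_\epsilon$, the quadratic form $Q=\ell_u\ell_{p'}-\ell_{u'}\ell_p$ satisfies*
$$Q(\gamma_s)=\ell_p(\gamma_s)\ell_{p'}(\gamma_s)\{T_\gamma(\theta)-T_\gamma(\theta')\}_s,\qquad Q(e_v)=p_vp'_v(\tau_v-\tau'_v).$$

Both identities follow by substitution, as in the classical uniqueness argument for rational interpolation. The incomplete trials evaluate $Q$ at the rows of $\gamma$, while the diagonal coefficients of $Q$ measure the error in the CATE.

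**Definition 2.** A design is *identifying* if, for every $\epsilon$ and all $\theta,\theta'\in\Theta_\epsilon$, the equality $T_\gamma(\theta)=T_\gamma(\theta')$ implies $\tau=\tau'$. A $K\times K$ matrix $B$ *stabilizes* $\gamma$ if
$$|\tau-\tau'|\le|B\{T_\gamma(\theta)-T_\gamma(\theta')\}|\qquad\text{for all }\theta,\theta'\in\Theta_\epsilon.\tag{2}$$
The design is *stable* if it has a stabilizing matrix for every $\epsilon$.

Let $\operatorname{emb}(r)$ be the least dimension of a Euclidean space in which the real projective space $\mathbb{RP}^r$ embeds smoothly.

**Theorem 2.2.**

*(a) If $k=2$, a design is identifying if and only if it is stable, and this holds if and only if the ratios $\gamma_{s2}/\gamma_{s1}$ take at least three distinct values.*

*(b) If $K\ge3k-3$, there is a nonempty open set $\mathcal U$ of stable designs, defined in (5). For each $\epsilon$ and each compact subset of $\mathcal U$, one matrix stabilizes every design in the subset.*

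*(c) Let $\gamma_{sv}=\exp\langle\lambda_s,\phi_v\rangle$, where the score vectors $\phi_v$ satisfy $2\phi_v=\phi_{v'}+\phi_{v''}$ only when $v=v'=v''$. If $K\ge4k$, the design is stable for almost every $(\lambda_1,\dots,\lambda_K)$.*

*(d) If $k\ge4$ and $K\le k+\operatorname{emb}(k-2)$, almost every design fails to be identifying.*

*Consequently, the least $K$ for which the identifying designs have positive Lebesgue measure is $3k-O(\log k)$. It equals $3k-3$ when $k=2^j+2$ with $j\ge1$. The same holds for stable designs.*

Part (c) covers any collection of missing binary modifiers that enter the enrollment model through main effects, because no vertex of a cube is the midpoint of two others.

Some condition on the scores is needed. Take scores $0,1,2$, so that $\gamma_s=(1,g_s,g_s^2)$. For $b>0$, let $p\propto(1,1+b,b)$ and $\tau=(0,1/(1+b),1)$. Then $T_\gamma(\theta)_s=g_s/(1+g_s)$ for every $b$, so no number of such trials determines $\tau_2$.

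The combination of dimension counts with an obstruction from projective embeddings is borrowed from quantum tomography and phase retrieval (Heinosaari, Mazzarella and Wolf, 2013; Wang and Xu, 2019). All proofs are in the supplementary material.

### 2.4. Estimation

The design is unknown, and it is unidentified when $V$ has no bearing on the outcome. We therefore invert (1) under many candidate designs and let the complete trial choose among the resulting CATE estimates.

A *library* $\mathcal L$ is a countable collection of pairs $(\gamma(\cdot),B)$. The *default library* contains all constant designs and all matrices with rational entries.

**Algorithm 1** (Inversion and selection).

1. In each incomplete trial, regress $\xi$ on $X$ by any method that returns a bounded function. Call the fits $\hat t=(\hat t_1,\dots,\hat t_K)$.
2. For each pair in $\mathcal L$ and each $x$, minimize $|B\{\hat t(x)-T_{\gamma(x)}(\vartheta)\}|$ over $\vartheta\in\Theta_\epsilon$, breaking ties lexicographically. The $\tau$-component of the minimizer defines a candidate $f(x,v)$.
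3. Add a benchmark candidate $f_0$ with values in $[-1,1]$. It may use the incomplete trials and the first half of the complete trial.
4. Let $P_n$ denote the average over the second half of the complete trial. For each candidate put
$$D_n(f)=\sup_{f',f''}\big|P_n[(\xi-f)\operatorname{sign}(f'-f'')]\big|,$$
where the supremum is over candidates. Let $\hat\tau$ be the first candidate whose criterion is within $1/n$ of the infimum. Return the rule $1\{\hat\tau>0\}$.

Step 4 is a regression version of the minimum distance method of Yatracos (1985).

**Theorem 2.3.** *Assume only that A1 holds in the complete trial. Let $\theta(x)=(\tau(x),p(x))\in\Theta_\epsilon$, where $\tau$ is the CATE of that trial and $p$ may be any measurable function. Then*
$$E\|\hat\tau-\tau\|\le3\min\Big\{E\|f_0-\tau\|,\ 2\inf_{\gamma,B}E\big|B\{\hat t(X)-T_{\gamma(X)}(\theta(X))\}\big|\Big\}+C\sqrt{\frac{M}{n}}.$$
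*Here $X$ is a new draw from the population of the complete trial, and $C$ depends only on $(k,K,\epsilon)$.*

*For the default library, $M=1$, and the infimum is over all real constant designs and matrices that stabilize them. For a finite library, $M=\log(2|\mathcal L|)$, and the infimum is over its pairs for which $B$ stabilizes $\gamma(x)$ at every $x$.*

Under A1–A4 with a stable design, the bound is at most a constant times $\sum_sE\|\hat t_s-t_s\|+n^{-1/2}$. Whatever rate is available for the CATE given $X$ in the incomplete trials thus carries over to the CATE given $(X,V)$, up to a parametric term.

### 2.5. Minimax rates

Let $X\in[0,1]^d$. The Hölder ball $\mathcal H(\beta,L)$ contains the functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose highest such derivatives are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Fix $\beta>0$ and $L\ge2$.

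For a set $\mathcal G$ of designs, let $\mathcal P(\mathcal G)$ contain the laws such that:

* A1–A4 hold with a design in $\mathcal G$;
* every $\tau_v$ and $p_v$ belongs to $\mathcal H(\beta,L)$;
* the covariate density of each trial lies in $[\epsilon,1/\epsilon]$.

We write $R(\mathcal G)$ for either the minimax expected regret or the minimax value of $E\|\hat\tau-\tau\|$ over $\mathcal P(\mathcal G)$. Each statement below holds for both.

For a binary modifier, scale the rows so that $\gamma_s=(1,g_s)$. Trial $s$ then multiplies the odds of the second level by $g_s$. Define
$$I(g)=\min_{a,b\in\mathbb R}\sum_{s=1}^Km_s(g_s^2-ag_s-b)^2.\tag{3}$$

**Theorem 2.4.** *Let $k=2$ and $G>1$. Suppose that $\beta>d/2$ or that the covariate densities are known. For $g\in[1/G,G]^K$, let $\mathcal G_g$ contain the designs with factors $g'\in[1/(2G),2G]^K$ and $I(g')\ge I(g)$. Then*
$$R(\mathcal G_g)\asymp\{n+I(g)\}^{-\beta/(2\beta+d)}+n^{-1/2}.\tag{4}$$
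*The constants depend only on $(K,G,\epsilon,\beta,d,L)$. Algorithm 1 attains this rate with the default library and regression bandwidths chosen using $\beta$ and $I(g)$. The lower bound holds for every $\beta>0$.*

In the nonparametric term, the incomplete trials are thus worth $I(g)$ complete observations, up to constants. The term $n^{-1/2}$ is the cost of not knowing the design.

If the factors take at most two values, then $I(g)=0$. This includes the case in which the modifier does not influence membership. Three trials of size $m$ with factors $1-\delta$, $1$ and $1+\delta$ have $I(g)=2m\delta^4/3$. They improve the rate exactly when $m\delta^4/n\to\infty$, provided $n\to\infty$.

The last theorem allows any $k$, any $\beta>0$, and unknown densities.

**Theorem 2.5.** *Let $m_1=\dots=m_K=m$.*

*(a) If $\gamma$ is stable, Algorithm 1 with the default library and piecewise polynomial fits satisfies*
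$$\sup_{\mathcal P(\{\gamma\})}E\|\hat\tau-\tau\|\le C\{(n+m)^{-\beta/(2\beta+d)}+n^{-1/2}\}.$$
*The constant depends on $\gamma$, but the estimator does not. The first term is a minimax lower bound for regret, up to a constant, even if every trial records $V$.*

*(b) If $\gamma$ is not identifying and $\epsilon$ is small enough, then $R(\{\gamma\})\asymp n^{-\beta/(2\beta+d)}$, uniformly in $m$.*

*(c) Let $\mathcal K\subset\mathcal U$ be compact with nonempty interior, and let $L_0$ exceed all entries of its members. Let $\beta_0\ge\beta$ and $0\le d_0\le d$. Let $\mathcal G$ contain the functions $\gamma(\cdot)$ with values in $\mathcal K$ and entries in $\mathcal H(\beta_0,L_0)$ that depend only on the first $d_0$ covariates. Then*
$$R(\mathcal G)\asymp(n+m)^{-\beta/(2\beta+d)}+n^{-\beta_0/(2\beta_0+d_0)}.$$

In part (a), the full-data rate is reached once $n$ is of order $m^{2\beta/(2\beta+d)}$, which is a vanishing fraction of the patients.

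## 3. Discussion

Dependence of trial membership on a missing modifier is usually treated as a source of bias. In the smoothness models studied here, it is necessary for the incomplete trials to improve the minimax rate. Trials with the same conditional mix of patients all estimate the same average of the level-specific effects. Trials with different mixes estimate different averages, and enough such averages determine the effects.

### 3.1. Implications of the assumptions

Assumption A2 attributes differences between trial-specific CATEs to the missing modifier. Baseline risks may differ freely, but a second unmeasured modifier that varies between trials would generally violate A2. Theorem 2.3 limits the damage, since its comparison with $f_0$ assumes nothing about the incomplete trials.

A constant design excludes interactions between $X$ and $V$ in enrollment. Theorem 2.5(c) gives the price of relaxing this. When $\beta_0=\beta$ and $d_0=d$, the rate returns to that of the complete trial alone, so some restriction on enrollment is unavoidable.

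The index $s$ need not label separate trials. It may label sites within a trial, or strata of a covariate that shifts the odds of $V$ without modifying the effect. Assumption A1 does require both treatments in each source, so it does not cover CTN0030, which supplied only one of the two medications.

### 3.2. Limitations

We have not shown that (4) holds uniformly in $g$ when $\beta\le d/2$ and the densities are unknown. For $k\ge3$, our rates do not cover designs that are identifying but not stable, if any exist. Theorem 2.2(d) leaves open a null set of designs with fewer trials. Finally, Algorithm 1 involves a nonconvex search, and we make no claim about its computational cost.

## Supplementary material

### S1. Generic evaluation points

We use a standard dimension count.

**Lemma S1.** *Let $\mathcal C$ be a closed semialgebraic cone of dimension at most $K$ in a finite-dimensional space of real-analytic functions on a connected open set. For almost every $(z_1,\dots,z_K)$, no nonzero member of $\mathcal C$ vanishes at all the $z_s$.*

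*Proof.* Let $Z_j$ contain the unit vectors of $\mathcal C$ that vanish at $z_1,\dots,z_j$. Then $\dim Z_0\le K-1$.

Partition $Z_{j-1}$ into finitely many connected semialgebraic analytic manifolds (Bochnak, Coste and Roy, 1998, §2.9), and choose one function from each. For almost every $z_j$, none of the chosen functions vanishes at $z_j$. Evaluation at $z_j$ is then an analytic function on each piece and is not identically zero there. Its zero set in that piece is empty or has smaller dimension.

The dimension therefore falls at each step until the set is empty, so $Z_K$ is empty. The exceptional set of tuples is relatively closed because $Z_0$ is compact, and Fubini's theorem shows that it is null. ∎

### S2. Proof of Theorem 2.2

Put $H=\mathbf 1^\perp$. For a quadratic form, $\|Q\|$ denotes its largest absolute coefficient. By compactness, $\|\ell_a\ell_b\|\ge c|a||b|$.

**Part (b).** Let $\mathcal C=\{\ell_a\ell_b-\ell_w\ell_p:a,b,w\in\mathbb R^k,\ p\in\Delta\}$. Subtracting multiples of $p$ from $a$ and $b$ changes only the required $w$. We may therefore take $a,b\in H$, and after rescaling, $|a|=|b|$. For such a representation of $Q$,
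$$\ell_a(z)\ell_b(z)=Q(z-\ell_p(z)\mathbf 1).$$
A bound on $Q$ thus bounds $a$ and $b$, and then $w$. Hence $\mathcal C$ is closed. Define
$$\rho(\gamma)=\min_{Q\in\mathcal C,\ \|Q\|=1}\ \max_s|Q(\gamma_s)|,\qquad\mathcal U=\{\gamma:\rho(\gamma)>0\}.\tag{5}$$
The function $\rho$ is continuous, so $\mathcal U$ is open. The form in Lemma 2.1 belongs to $\mathcal C$. For $\gamma\in\mathcal U$ this gives
$$\epsilon^2|\tau-\tau'|\le\|Q\|\le\rho(\gamma)^{-1}\max_s|\gamma_s|^2\,|T_\gamma(\theta)-T_\gamma(\theta')|.$$
One multiple of the identity therefore stabilizes all designs in a compact subset of $\mathcal U$.

It remains to show that $\mathcal U$ is nonempty. Consider the cone $\mathcal C_0$ of functions on $H$ of the form $\ell_a\ell_b-\omega$, with $a,b\in H$ and $\omega$ affine. It is closed and semialgebraic, with dimension at most $(2k-3)+k$. By Lemma S1, there are $z_1,\dots,z_K\in H$ at all of which only the zero member of $\mathcal C_0$ vanishes. In particular, an affine function on $H$ is determined by its values at these points.

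We claim that the rows $\gamma_s=\mathbf 1+\delta z_s$ form a design in $\mathcal U$ for small $\delta>0$. If not, then along a sequence $\delta\to0$ some nonzero $Q=\ell_a\ell_b-\ell_w\ell_p$, with $a,b\in H$, vanishes at every row. With $\omega(z)=\delta^{-2}\ell_w(\mathbf 1+\delta z)$, this reads
$$\ell_a(z_s)\ell_b(z_s)=\omega(z_s)\{1+\delta\ell_p(z_s)\},\qquad s=1,\dots,K.$$
If $a=0$ or $b=0$, then $\omega=0$, so $w=0$ and $Q=0$. We may thus rescale so that $|a|=|b|=1$. The display then bounds $\omega$. A subsequential limit is a nonzero member of $\mathcal C_0$ that vanishes at every $z_s$, which is a contradiction.

**Part (a).** Scale the rows to $(1,g_s)$. A nonzero polynomial of degree at most two has at most two roots. Three distinct values of $g_s$ therefore give $\rho(\gamma)>0$, and the design is stable. Every stable design is identifying.

For the converse, let $q(y)=y^2-ay-b$ be any monic quadratic. Put $\alpha=-(a+b+1)/2$ and $\kappa=2(b-a-1)$. For small $\eta$, define $\theta^\eta$ by
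$$u^\eta=(1/8+\alpha\eta,\ \eta),\qquad p^\eta=(1/2+\kappa\eta,\ 1/2-\kappa\eta).\tag{6}$$
Since $(\alpha+y)(1+y)/2-\kappa(1-y)/8=q(y)/2$, we have
$$\{T_\gamma(\theta^\eta)-T_\gamma(\theta^0)\}_s=\frac{\eta\,q(g_s)}{(1+g_s)\langle\gamma_s,p^\eta\rangle},\qquad\tau_2^\eta=\frac{\eta}{1/2-\kappa\eta}.\tag{7}$$
If the $g_s$ take at most two values, choose $q$ to vanish at them. Then $T_\gamma(\theta^\eta)$ is constant and $\tau^\eta$ is not.

**Part (c).** Send a quadratic form $Q$ to the analytic function $\lambda\mapsto Q((e^{\langle\lambda,\phi_v\rangle})_v)$. Let $\mathcal C_1$ be the closure of the image of $\mathcal C$ under this linear map. It is a semialgebraic cone of dimension at most $4k$, since neither semialgebraic maps nor closures increase dimension.

By Lemma S1 and compactness, for almost every $(\lambda_s)$ there is a $C$ such that every coefficient of every $F\in\mathcal C_1$, in the basis of distinct exponentials, is at most $C\max_s|F(\lambda_s)|$ in absolute value. By the condition on the scores, the coefficient of $e^{2\langle\lambda,\phi_v\rangle}$ in the image of $Q$ is $Q(e_v)$. Lemma 2.1 now gives (2).

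**Part (d).** Adding trials preserves identification. By Fubini's theorem it suffices to treat $K=k+\operatorname{emb}(k-2)$, which is at least $2k-2$.

For nonzero $a,b\in H$, the form $F_{a,b}=\ell_{\mathbf 1}\ell_{ab}-\ell_a\ell_b$ is nonzero, as its restriction to $H$ shows. Together with zero, these forms make up a closed semialgebraic cone of dimension at most $2k-3$. By Lemma S1, for almost every design no such $F_{a,b}$ vanishes at all rows.

Suppose that a design with this property is identifying. Scale its rows to sum to one. For uniform $p$ we have $T_\gamma(\theta)=\gamma\tau$, so $\gamma$ has rank $k$. Define the symmetric bilinear map
$$\mu:H\times H\to\mathbb R^K/\gamma\mathbb R^k\cong\mathbb R^{K-k},\qquad\mu(a,b)=(\gamma a)(\gamma b)\bmod\gamma\mathbb R^k.$$

We claim that $\mu(a,b)\ne0$ for nonzero $a,b$. Suppose instead that $(\gamma a)(\gamma b)=\gamma w$. For small $\eta\ne0$, compare
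$$(u,p)=\tfrac1k(\eta a,\ \mathbf 1)\qquad\text{with}\qquad(u',p')=\tfrac1k(\eta a+\eta^2w,\ \mathbf 1+\eta b).$$
Both give $T_\gamma=\eta\gamma a$. Identification forces $(\eta a+\eta^2w)/(\mathbf 1+\eta b)=\eta a$, that is, $w=ab$. Then $F_{a,b}$ vanishes at every row, a contradiction.

We now use the construction of Hopf (1940). Consider the smooth map
$$\mathbb{RP}^{k-2}\to S^{K-k-1},\qquad[a]\mapsto\mu(a,a)/\|\mu(a,a)\|_2.$$
It is injective, because $\mu(a,a)=c^2\mu(b,b)$ implies $\mu(a-cb,a+cb)=0$. It is an immersion, because $2\mu(a,b)=c\mu(a,a)$ with $c$ real implies $2b=ca$. It is therefore an embedding.

It is not onto, since $\mathbb{RP}^{k-2}$ is not a sphere for $k\ge4$. Stereographic projection then embeds $\mathbb{RP}^{k-2}$ in a Euclidean space of dimension $K-k-1=\operatorname{emb}(k-2)-1$, which is impossible.

**The least number of trials.** For $k\ge4$, parts (b) and (d) place it between $k+1+\operatorname{emb}(k-2)$ and $3k-3$.

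For $r=2^j$, the space $\mathbb{RP}^r$ does not embed in $\mathbb R^{2r-1}$ (Milnor and Stasheff, 1974, §11). The two bounds therefore agree when $k=2^j+2$.

In general, Davis (1984) proved that $\mathbb{RP}^{2(i+\nu(i)-1)}$ does not immerse in $\mathbb R^{4i-2\nu(i)}$, where $\nu(i)$ counts the ones in the binary expansion of $i$. For large $r$, take $i=\lfloor r/2-\log_2r\rfloor$. This projective space is contained in $\mathbb{RP}^r$, so $\operatorname{emb}(r)\ge2r-O(\log r)$. ∎

### S3. Proof of Theorem 2.3

Condition on all data except the second half of the complete trial.

*Inversion.* Suppose that $B$ stabilizes $\gamma$, and fix $x$. Write $\Lambda(\vartheta)=|B\{\hat t(x)-T_\gamma(\vartheta)\}|$. Let $\Lambda'$ be the same criterion for a library pair $(\gamma',B')$, with minimizer $\hat\theta$ and candidate $f$. By (2),
$$\max_v|f(x,v)-\tau_v(x)|\le\Lambda(\hat\theta)+\Lambda(\theta(x))\le2\Lambda(\theta(x))+2\sup_{\Theta_\epsilon}|\Lambda-\Lambda'|.\tag{8}$$
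For a finite library, take the two pairs to be equal. For the default library, let rational pairs approach $(\gamma,B)$. The last term then tends to zero uniformly in $x$, because $\hat t$ is bounded.

*Selection.* Let $P$ denote expectation in the complete trial, and define $D$ as $D_n$ with $P$ in place of $P_n$. Put
$$Z=\sup_{f,f',f''}\big|(P_n-P)[(\xi-f)\operatorname{sign}(f'-f'')]\big|.$$
Since $E[\xi\mid X,V,S=0]=\tau_V(X)$, we have $D(f)\le\|f-\tau\|$. For every candidate $f$,
$$\|\hat\tau-f\|=P[(\hat\tau-f)\operatorname{sign}(\hat\tau-f)]\le D(\hat\tau)+D(f)\le2D(f)+2Z+1/n.$$
Hence $\|\hat\tau-\tau\|\le3\inf_f\|f-\tau\|+2Z+1/n$.

The functions that define $Z$ are bounded by $1+1/\epsilon$. For a finite library, Hoeffding's maximal inequality gives $EZ\le C\sqrt{M/n}$.

For the default library, the lexicographic minimizer is a semialgebraic function of $(\gamma,B,\hat t(x))$, by the Tarski–Seidenberg theorem. The functions that define $Z$ are therefore obtained from one fixed semialgebraic function of $(\xi,v,\hat t(x),f_0(x,v))$ by varying finitely many real parameters.

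Sets defined by a fixed Boolean combination of polynomial inequalities form a VC class (Goldberg and Jerrum, 1995). So these functions form a bounded VC-subgraph class, with an index bound that does not depend on $\hat t$ or $f_0$. Such a class satisfies $EZ\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Combining this with (8) and taking expectations proves the theorem. ∎

### S4. Upper bounds in Theorems 2.4 and 2.5

For integer $1/h$, let $\Pi_h$ be the orthogonal projection in Lebesgue $L_2$ onto functions that are polynomials of degree less than $\beta$ on each grid cube of side $h$. Its kernel $\Pi_h(x,y)$ is bounded by $Ch^{-d}$ and vanishes unless $x$ and $y$ share a cube. Thus $\Pi_h$ is bounded in the supremum norm. Taylor's theorem gives $\|\Pi_hf-f\|_\infty\le Ch^\beta$ on any fixed Hölder ball of order $\beta$.

**Lemma S2.** *Consider $m$ i.i.d. observations with responses bounded by $1/\epsilon$, covariate density in $[\epsilon,1/\epsilon]$, and regression function $t$ in a fixed Hölder ball of order $\beta$. Suppose that $h/h_0$ is an integer and that $mh_0^d\ge c_0m^{c_0}$ for a constant $c_0>0$. There is a bounded estimator with*
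$$\sup_xE|\hat t(x)-\Pi_ht(x)|\le C\{h_0^\beta+(mh^d)^{-1/2}\}.$$

*Proof.* Fix an orthonormal basis $\chi$ of the polynomials of degree less than $\beta$ on the unit cube, with first element $1$. Transfer it to each cube of side $h_0$ by an affine change of variable. For each small cube, the matrix
$$\Sigma=(mh_0^d)^{-1}\sum_{X_i\text{ in the cube}}\chi(X_i)\chi(X_i)^\top$$
has a mean with eigenvalues in $[\epsilon,1/\epsilon]$. Let $\mathcal E$ be the event that every such $\Sigma$ has eigenvalues in $[\epsilon/2,2/\epsilon]$. Bernstein's inequality, applied to each entry, gives
$$P(\mathcal E^c)\le Ch_0^{-d}e^{-cmh_0^d}\le Cm^{-1/2}.$$
Set $\hat t=0$ off $\mathcal E$.

On $\mathcal E$, let $\check t$ be the least squares polynomial fit on each small cube, and set $\hat t=\Pi_h\check t$. Each small cube holds at most $Cmh_0^d$ points. The weight of observation $i$ in $\check t(x)$ is $(mh_0^d)^{-1}\chi(x)^\top\Sigma^{-1}\chi(X_i)$ if $x$ and $X_i$ share a small cube, and is zero otherwise.

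These weights reproduce polynomials, and their absolute values have a bounded sum. Given the covariates, the bias of $\check t$ is therefore at most $Ch_0^\beta$. The same bound holds for $\hat t$ as an estimator of $\Pi_ht$.

After projection, each weight is at most $C/(mh^d)$, and at most $Cmh^d$ weights are nonzero at any $x$. The conditional variance of $\hat t(x)$ is thus at most $C/(mh^d)$. ∎

Taking $h_0=h\asymp m^{-1/(2\beta+d)}$ gives the usual error $Cm^{-\beta/(2\beta+d)}$ for estimating $t$.

Apply this in the first half of the complete trial to the responses $\xi1\{V=v\}$ and $1\{V=v\}$. This estimates $u_v$ and $p_v$. Let $f_0$ be $\hat u_v/\max(\hat p_v,\epsilon)$, truncated to $[-1,1]$. Then
$$E\|f_0-\tau\|\le Cn^{-\beta/(2\beta+d)}.\tag{9}$$

**Upper bounds in Theorem 2.5.** The bound in (b) is (9).

In (a) and (c), each $t_s$ lies in a fixed Hölder ball of order $\beta$, by (1). Hence $E|\hat t(X)-t(X)|\le Cm^{-\beta/(2\beta+d)}$. Theorem 2.3 and (9) give (a), and they give (c) when $d_0=0$.

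For $d_0\ge1$, put $\zeta=n^{-\beta_0/(2\beta_0+d_0)}$. The class $\mathcal G$ has a supremum-norm $\zeta$-net, contained in $\mathcal G$, with log cardinality at most $C\zeta^{-d_0/\beta_0}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Use this net as the library, paired with the matrix from Theorem 2.2(b).

The map $\gamma\mapsto T_\gamma(\theta)$ is Lipschitz on $\mathcal K$, uniformly in $\theta$, so the net adds an error of at most $C\zeta$. Also $\sqrt{M/n}\le C\zeta$. Theorem 2.3 and (9) give (c). ∎

**Upper bound in Theorem 2.4.** Write $I=I(g)$. If $I\le n$, then (9) and Theorem 2.3 suffice. Assume that $I>n$. In the rest of this proof, $g_s\in[1/(2G),2G]$ denote the true factors, for which the minimum in (3) is at least $I$.

*Step 1: three trials carry the information.* The $K$ convex sets
$$\{(a,b):\sqrt{m_s}\,|g_s^2-ag_s-b|<\sqrt{I/K}\}$$
have no common point. By Helly's theorem, some three of them have none. Label these trials $1,2,3$. Their factors are distinct, since otherwise a monic quadratic would vanish at all three.

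Put $w_s=\prod_{s'\le3,\,s'\ne s}(g_s-g_{s'})^{-1}$ and $W=\sum_{s\le3}|w_s|m_s^{-1/2}$. A vector $r\in\mathbb R^3$ lists the values of a monic quadratic exactly when $\sum_sw_sr_s=1$. This holds for $r_s=\operatorname{sign}(w_s)/(W\sqrt{m_s})$. Since the three sets have no common point,
$$W\le\sqrt{K/I}.\tag{10}$$
Because $|w_s|\ge(2G)^{-2}$, each of these three trials has $m_s\ge I/(16G^4K)$.

*Step 2: a stabilizing matrix.* Let $\|r\|_*$ be the largest absolute coefficient of the polynomial of degree at most two that takes the value $r_s$ at $g_s$, for $s\le3$. Lagrange's formula gives
$$\|r\|_*\le C\sum_{s\le3}|w_s||r_s|.\tag{11}$$
Newton's formula and the mean value theorem for divided differences give
$$\|(F(g_s))_s\|_*\le C\|F\|_{C^2[1/(2G),\,2G]}.\tag{12}$$
These constants depend only on $G$, however close the three factors are.

Let $F$ be the interpolant of $T_\gamma(\theta)-T_\gamma(\theta')$. By Lemma 2.1, $Q(1,y)$ is the interpolant of $(p_1+yp_2)(p'_1+yp'_2)F(y)$. Its constant and leading coefficients are $Q(e_1)$ and $Q(e_2)$. Hence (12) yields
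$$\epsilon^2|\tau-\tau'|\le C\|T_\gamma(\theta)-T_\gamma(\theta')\|_*.$$
So a matrix with $|Br|=C\epsilon^{-2}\|r\|_*$ stabilizes $\gamma$. It uses only the three selected trials.

*Step 3: common smoothing.* Take $h\asymp I^{-1/(2\beta+d)}$, the same in every trial. For each trial with $m_s\ge I/(16G^4K)$ we construct an estimator with
$$\sup_xE|\hat t_s(x)-\Pi_ht_s(x)|\le C(m_sh^d)^{-1/2}.\tag{13}$$
For the other trials we set $\hat t_s=0$. This construction does not require knowing the three selected trials.

If the covariate density $f_s$ is known, take $\hat t_s(x)=m_s^{-1}\sum_i\Pi_h(x,X_i)\xi_i/f_s(X_i)$. It is unbiased for $\Pi_ht_s(x)$ and has variance at most $C/(m_sh^d)$.

If $\beta>d/2$, use Lemma S2 with $h_0=h/\lceil hm_s^{1/(2\beta)}\rceil$. Since $h\ge cm_s^{-1/(2\beta+d)}$, we have $h_0\asymp m_s^{-1/(2\beta)}$. Thus $m_sh_0^d\ge cm_s^{1-d/(2\beta)}$ and $h_0^\beta\le m_s^{-1/2}$, which proves (13).

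*Step 4: the bias is not amplified.* Define
$$t(x;y)=\frac{u_1(x)+yu_2(x)}{p_1(x)+yp_2(x)},$$
so that $t_s=t(\cdot\,;g_s)$. For $j=0,1,2$, the functions $\partial_y^jt(\cdot\,;y)$ lie in a fixed Hölder ball of order $\beta$, uniformly over $y\in[1/(2G),2G]$.

The projection $\Pi_h$ commutes with $\partial_y$. For every $x$, the function $y\mapsto\Pi_ht(x;y)-t(x;y)$ therefore has $C^2$ norm at most $Ch^\beta$. Apply (12) to this bias and (11) to the remaining error. With (10) and (13),
$$E\|\hat t(x)-t(x)\|_*\le Ch^\beta+CWh^{-d/2}\le C\{h^\beta+(Ih^d)^{-1/2}\}\le CI^{-\beta/(2\beta+d)}.$$
Theorem 2.3 completes the proof. ∎

### S5. Lower bounds in Theorems 2.4 and 2.5

All the lower bounds follow from one application of Assouad's method (Tsybakov, 2009).

**Lemma S3.** *Let $\eta\mapsto(\theta^\eta,\gamma^\eta)$ be a smooth path, defined for $|\eta|\le\eta_0$, with $\theta^\eta\in\Theta_\epsilon$ and $|\tau^\eta|\le1/3$. Suppose that some level $v$ has $\tau_v^\eta/\eta\ge c_0>0$ for $\eta\ne0$, and that*
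$$\sum_sm_s\{T_{\gamma^\eta}(\theta^\eta)-T_{\gamma^0}(\theta^0)\}_s^2\le J\eta^2.$$
*Let $\beta'\ge\beta$, $0\le d'\le d$ and $0<c_1\le\eta_0$. Suppose that $\gamma^{\eta(\cdot)}\in\mathcal G$ for every $\eta(\cdot)\in\mathcal H(\beta',c_1)$ that depends only on the first $d'$ covariates.*

*Then the minimax regret over $\mathcal P(\mathcal G)$ is at least $c(n+J)^{-\beta'/(2\beta'+d')}$, even with known covariate densities. The constant depends on the path only through $\eta_0,c_0,c_1$ and bounds on finitely many derivatives.*

*Proof.* Put $1/h=\lceil(n+J)^{1/(2\beta'+d')}\rceil$ and $\delta=c_2h^{\beta'}$. Divide the first $d'$ coordinates into $h^{-d'}$ cubes. Inside cube $j$, place a rescaled copy $\psi_j$ of a fixed nonzero smooth bump with values in $[0,1]$. If $d'=0$, use the single function $\psi_1\equiv1$.

For a vector of signs $\sigma$, let $\eta_\sigma=\delta\sum_j\sigma_j\psi_j$. At each $x$, use the parameters $(\theta^{\eta_\sigma(x)},\gamma^{\eta_\sigma(x)})$. Keep the covariate densities fixed. Given $(X,V)$, let $Y_0$ and $Y_1$ be Bernoulli with means $1/2$ and $1/2+\tau_V(X)$.

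We have $\eta_\sigma\in\mathcal H(\beta',Cc_2)$. The path is smooth and $\beta'\ge\beta$, so all these laws belong to $\mathcal P(\mathcal G)$ when $c_2$ is small.

Changing one sign alters the conditional laws only on a set of covariate probability at most $Ch^{d'}$. All outcome probabilities lie in $[1/6,5/6]$, and $p_v\ge\epsilon$. The Kullback–Leibler divergence between the two laws of the entire data set is therefore at most
$$C(n+J)\delta^2h^{d'}\le Cc_2^2.$$
For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$.

The regret of any learned rule $\hat{\mathsf d}$ is at least
$$c\delta\sum_j\int\psi_j(x)\,1\big[\hat{\mathsf d}(x,v)\ne1\{\sigma_j=1\}\big]\,dx.$$
Averaged over uniform $\sigma$, each indicator has expectation at least $1/4$. Since $\sum_j\int\psi_j$ is a positive constant, the average regret is at least $c\delta$. ∎

We apply the lemma to four paths.

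*The first term of (4).* Keep the design $g$ fixed. Use the path (6), with $q$ a minimizing quadratic in (3).

We may take both roots of $q$ in $[1/G,G]$. Indeed, moving a real or complex root to the nearest point of this interval cannot increase any $|q(g_s)|$. The coefficients of the path are then bounded in terms of $G$ alone. By (7), the lemma applies with $J=CI(g)$ and $(\beta',d')=(\beta,d)$.

*The second terms of (4) and Theorem 2.5(c).* Start from the design $g$ in the first case, and from an interior point $\gamma$ of $\mathcal K$ in the second. Set
$$p^\eta=\frac{\mathbf 1+\eta e_1}{k+\eta},\qquad u^\eta=\frac{e_2+\eta e_1}{4(k+\eta)},\qquad\gamma_s^\eta=\gamma_s-\eta\gamma_{s1}e_2.$$
Then $T_{\gamma^\eta}(\theta^\eta)_s=\gamma_{s2}/(4\langle\gamma_s,\mathbf 1\rangle)$ for every $\eta$, so $J=0$. Meanwhile $\tau_1^\eta=\eta/\{4(1+\eta)\}$.

In the binary case the factors become $g_s-\eta$. This leaves (3) unchanged, so the path stays in $\mathcal G_g$ for small $\eta$. Taking $d'=0$ gives the bound $cn^{-1/2}$. For Theorem 2.5(c), take $(\beta',d')=(\beta_0,d_0)$.

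*The first terms of Theorem 2.5(a) and (c).* Keep a constant design fixed, let $p$ be uniform, and put $\tau^\eta=\eta\mathbf 1$. The lemma applies with $J=Km$ and $(\beta',d')=(\beta,d)$. The law of $V$ does not depend on $\eta$, and the outcome law does not depend on $V$. Recording $V$ in every trial therefore leaves the divergence unchanged.

*Theorem 2.5(b).* Choose $\theta,\theta'$ with $T_\gamma(\theta)=T_\gamma(\theta')=t$ and $\tau_v\ne\tau'_v$. Take $\epsilon$ small enough that both lie in $\Theta_\epsilon$.

The equations $\langle\gamma_s,u\rangle=t_s\langle\gamma_s,p\rangle$ are linear in $(u,p)$. Hence $T_\gamma$ is constant on the segment from $(u,p)$ to $(u',p')$. Parametrize this segment linearly by $\eta$, with its midpoint at zero. Then $\tau_v^\eta$ is a nonconstant ratio of affine functions, so its derivative at zero is nonzero.

Replace $\tau^\eta$ by $\pm(\tau^\eta-\tau_v^0\mathbf 1)/6$, choosing the sign to make this derivative positive. The value of $T_\gamma$ undergoes the same affine change and remains constant. The lemma applies with $J=0$ and $(\beta',d')=(\beta,d)$.

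A maximum of two terms is at least half their sum, so these four bounds complete the proofs of Theorems 2.4 and 2.5. ∎
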